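\documentclass[11pt, letterpaper]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tol}{\mathrm{tol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal acceptance regions for approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the largest acceptance probability that Approximate Bayesian Computation (ABC) can have when the relative entropy between the true and the simulated posterior must stay below a small tolerance. Spiliopoulos expanded this relative entropy for axis-parallel ellipsoids centered at the observed statistic. We show that for general acceptance rules the leading order term is governed by a L\'evy--Khintchine triple, and we solve the optimization problem over all measurable and randomized rules, with the sharp constant. The optimum is approached by a tilted and shifted ellipsoid together with small balls away from the observation. We give a necessary and sufficient condition for the balls to be superfluous, and an example in which they improve on every convex region by an arbitrarily large factor. For exponential families we also obtain an explicit solution for large samples, uniformly over bounded tolerances. Exponential and normal data are treated in closed form.
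\end{abstract}

\maketitle

\section{Introduction}

This paper is about the best possible trade-off between accuracy and cost in the basic Approximate Bayesian Computation (ABC) algorithm. The algorithm draws a parameter $\theta$ from the prior, simulates a statistic $T\in\R^{q}$ given $\theta$, and keeps $\theta$ if $T$ falls in an acceptance region around the observed value $\tau^{*}$. More generally, it may keep $\theta$ with a probability that depends on $T$. We call such a prescription an acceptance rule and denote it by $K$. A generous rule has a large acceptance probability $p(K)$, but the law $P^{K}$ of its output may be far from the posterior $P$.

Most of the theory fixes the shape of the rule and studies its width $\varepsilon$. The bias and the cost for small $\varepsilon$ are analyzed in \cite{BVW}, and the nearest neighbor version in \cite{BCG}. The papers \cite{FMRR,LF} describe the simulated posterior and its mean when the size $n$ of the data is large. They show that $\varepsilon\asymp n^{-1/2}$ is the critical scale for the shape of the posterior. Minimax rates are studied in the recent work \cite{Nguyen}. Less is known about the shape of the rule. Adaptive weighting of the statistics is developed in \cite{Prangle}. Fearnhead and Prangle \cite[Section 2.4]{FP} remark, without giving details, that small bandwidth expansions for quadratic loss point to a uniform kernel on an ellipse whose form is hard to calculate.

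The work closest to ours is that of Spiliopoulos \cite{Spi}, who measures the error by the relative entropy $H(P|P^{K})=\int\log(dP/dP^{K})\,dP$. His main result \cite[Proposition 2.2]{Spi} concerns the axis-parallel ellipsoid with center $\tau^{*}$ and semi-axes $\varepsilon_{1},\dots,\varepsilon_{q}$. It reads
\begin{equation}\label{Eq:Source}
H(P|P^{K})=\frac{1}{8(q+2)^{2}f_{T}^{2}(\tau^{*})}\,\E_{P}\Big[\Big(\sum_{i=1}^{q}\varepsilon_{i}^{2}w_{i}\Big)^{2}\Big]+\cO(|\varepsilon|^{6}),
\end{equation}
where $f_{T}$ is the marginal density of $T$ and the $w_{i}$ are explicit functions of $\theta$. He uses it to choose the largest such ellipsoid whose relative entropy is at most a given tolerance.

We study the same problem with no restriction on the rule:
\begin{equation}\label{Eq:Problem}
p^{*}(\tol)=\sup\big\{p(K):\ H(P|P^{K})\leq\tol\big\}.
\end{equation}
A Taylor expansion at $\tau^{*}$ cannot settle (\ref{Eq:Problem}), because a rule may accept statistics far from $\tau^{*}$, and the errors made in different places may cancel. Such cancellation does occur, and it changes the answer.

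Our contribution has four parts. First, Theorem \ref{T:Expansion} identifies what replaces the leading term of (\ref{Eq:Source}) for a general rule. The weighted sum of the $w_{i}$ becomes a function $g_{\xi}$ indexed by a L\'evy--Khintchine triple $\xi=(b,\Sigma,\nu)$. The vector $b$ records the shift of the accepted statistics, the matrix $\Sigma$ their local spread, and the measure $\nu$ the acceptances away from $\tau^{*}$. Formula (\ref{Eq:Source}) corresponds to $\nu=0$, a diagonal $\Sigma$ and one particular $b$.

Second, we solve (\ref{Eq:Problem}) for small tolerances. Under regularity and identifiability conditions, our main result, Theorem \ref{T:Main}, states that as $\tol\to0$,
\begin{equation}\label{Eq:Main}
p^{*}(\tol)\sim f_{T}(\tau^{*})\,|B_{1}|\left(\frac{2(q+2)^{2}\,\tol}{\Gamma}\right)^{q/4},
\qquad \Gamma=\min_{\xi:\ \det\Sigma\geq1}\E_{P}\,g_{\xi}^{2},
\end{equation}
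where $|B_{1}|$ is the volume of the unit ball. The minimization is a convex problem, and it determines the shape of the bulk of every asymptotically optimal rule.

Third, we determine when convex regions are optimal (Proposition \ref{P:Convex}). This is always so in one-parameter exponential families. In a two-dimensional normal location model, on the other hand, we show that four small distant discs can raise the acceptance probability above that of the best convex region by an arbitrarily large factor.

Fourth, for exponential families we solve (\ref{Eq:Problem}) as $n\to\infty$, uniformly over bounded tolerances (Theorem \ref{T:LargeN}). This covers all widths $\varepsilon=\cO(n^{-1/2})$, whereas the expansion for exponential families in \cite{Spi} is stated for $n|\varepsilon|\to0$.

The proofs use the fact that $P^{K}$ is a mixture of exact posteriors \cite[Section 1.2]{FP}, and they borrow from the theory of mixtures. The inequality in Theorem \ref{T:Expansion}(c) is an analogue of the local geometry theorem that Gassiat and van Handel \cite[Theorem 3.10]{GvH} proved for location mixtures. Their work also contains the decomposition into first order, second order and distant terms; see \cite{LPRH} for recent work on such tangent cones. The criterion in Proposition \ref{P:Convex} is a gradient condition of the kind used by Lindsay \cite{Lindsay}. We also use the classical compactness argument behind the L\'evy--Khintchine formula \cite[Chapter XVII]{Feller} and the bathtub principle \cite[Theorem 1.14]{LL}. What is specific to ABC is that the acceptance probability bounds the mixing density from above. In the limit this bound becomes the constraint $\det\Sigma\geq1$ and leaves $b$ and $\nu$ free.

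Section \ref{S:General} sets up the framework and proves the general expansion. Section \ref{S:Optimal} solves the optimization problem. Section \ref{S:Exp} treats exponential families, Section \ref{S:Examples} contains three examples, and Section \ref{S:Conclusions} concludes. Three lemmas are proved in the appendix.

\section{Relative entropy for general acceptance rules}\label{S:General}

We work with the centered variable $t=\tau-\tau^{*}$. Let $F$ be the marginal law of $T-\tau^{*}$, with Lebesgue density $f$ and closed support $\cT$. Let $P_{t}$ be the posterior given $T=\tau^{*}+t$, and let $P=P_{0}$. The symbols $\E$, $\Var$ and $\Cov$ refer to $P$, and $\|\cdot\|$ is the norm of $L^{2}=L^{2}(P)$. We write $B(t,r)$ for a closed ball and $B_{r}=B(0,r)$.

An \emph{acceptance rule} is a measurable function $K:\cT\to[0,1]$ with $p(K)=\int K\,dF>0$. A region is identified with its indicator. The accepted statistics have law $\mu_{K}=KF/p(K)$, and $P^{K}=\int P_{t}\,\mu_{K}(dt)$. If $T$ is sufficient, then this also covers rules that look at the whole simulated data set, since their conditional acceptance probability given $T$ does not depend on $\theta$.

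We assume that every $P_{t}$, $t\in\cT$, has a density $\ell_{t}$ with respect to $P$, with $\ell_{0}=1$. For a finite measure $\mu$ on $\cT$ put $\ell_{\mu}=\int\ell_{t}\,\mu(dt)$. For a probability measure put $H(\mu)=-\E\log\ell_{\mu}$, so that
\[
H(K):=H(P|P^{K})=H(\mu_{K}).
\]
Let $\cT_{2}$ be the largest relatively open subset of $\cT$ on which $t\mapsto\ell_{t}$ is a continuous map into $L^{2}$.

\begin{condition}\label{C:Reg}
\begin{enumerate}
\item[(i)] The density $f$ is positive and differentiable at $0$.
\item[(ii)] For $P$-almost every $\theta$, the map $t\mapsto\ell_{t}(\theta)$ is continuous on $\cT$ and, if $\cT$ is unbounded, tends to zero at infinity.
\item[(iii)] We have $0\in\cT_{2}$. There are a vector $\dot\ell$ and a symmetric matrix $\ddot\ell$ with entries in $L^{2}$ such that, as $t\to0$,
\[
\big\|\ell_{t}-1-t\cdot\dot\ell-\tfrac12t^{\top}\ddot\ell\,t\big\|=o(|t|^{2}),\qquad \E|\log\ell_{t}|^{5}=\cO(|t|^{5}).
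\]
\item[(iv)] If $\nu$ is a finite measure with compact support in $\cT$ and $\ell_{\nu}\in L^{2}$, then $\ell_{\nu}$ is an $L^{2}$ limit of finite sums $\sum_{j}v_{j}\ell_{t_{j}}$ with $v_{j}>0$ and $t_{j}\in\cT_{2}$.
\end{enumerate}
\end{condition}

Part (iv) is automatic when $\cT_{2}=\cT$, by Riemann sums. The whole condition holds if $\cT$ and the parameter space are compact, $0$ is interior to $\cT$, and the joint density is positive and twice continuously differentiable. Section \ref{S:Exp} verifies it for exponential families, with no compactness assumption.

Put $\rho(t)=\min(1,|t|^{2})$, $\chi(t)=t/\max(1,|t|^{2})$ and $e_{t}=\ell_{t}-1-\chi(t)\cdot\dot\ell$. By (iii) there are $r_{0}\in(0,1)$ and $C<\infty$ such that
\begin{equation}\label{Eq:Remainder}
\big\|e_{t}-\ell_{t}1_{\{|t|>r_{0}\}}\big\|\leq C\rho(t),\qquad t\in\cT.
\end{equation}
A \emph{triple} $\xi=(b,\Sigma,\nu)$ consists of a vector $b\in\R^{q}$, a positive semidefinite matrix $\Sigma$ and a measure $\nu$ on $\cT\setminus\{0\}$ with $\int\rho\,d\nu<\infty$. Its \emph{score} is
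\begin{equation}\label{Eq:Score}
g_{\xi}=b\cdot\dot\ell+\tfrac12\tr(\Sigma\ddot\ell)+\int\big(\ell_{t}-1-\chi(t)\cdot\dot\ell\big)\,\nu(dt).
\end{equation}
The integral converges in $L^{1}(P)$ by (\ref{Eq:Remainder}), but $\|g_{\xi}\|$ may be infinite. Since $\E\ell_{t}=1$, we have $\E\dot\ell=0$, $\E\ddot\ell=0$ and $\E g_{\xi}=0$.

\begin{condition}\label{C:Id}
The only triple with $g_{\xi}=0$ is $\xi=(0,0,0)$.
\end{condition}

Some identifiability condition is needed for (\ref{Eq:Main}). For instance, a coordinate of $T$ that is independent of everything else can be ignored by the rule, and this changes the exponent $q/4$.

A \emph{test function} is a bounded continuous function $u$ on $\cT$ that has a second order expansion at $0$. We denote the coefficients by $\nabla u(0)$ and $\nabla^{2}u(0)$. We say that probability measures $\mu_{k}$ on $\cT$ have \emph{characteristics $\xi$ at scale $\delta_{k}>0$} if, for every test function,
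\begin{align}
\frac{1}{\delta_{k}}\int(u-u(0))\,d\mu_{k}\ \longrightarrow\ & b\cdot\nabla u(0)+\tfrac12\tr(\Sigma\nabla^{2}u(0))\nonumber\\
&+\int\big(u-u(0)-\chi\cdot\nabla u(0)\big)\,d\nu.\label{Eq:Char}
\end{align}
Finally, let $\Delta(\mu)=|\int\chi\,d\mu|+\int\rho\,d\mu$. Applied to $\rho$ and to the coordinates of $\chi$, (\ref{Eq:Char}) gives
\begin{equation}\label{Eq:Size}
\Delta(\mu_{k})/\delta_{k}\to|b|+\tr\Sigma+\textstyle\int\rho\,d\nu.
\end{equation}
The following lemma is proved in the appendix.

\begin{lemma}\label{L:Compact}
Assume Condition \ref{C:Reg}. If $\Delta(\mu_{k})+H(\mu_{k})^{1/2}=\cO(\delta_{k})$ and $H(\mu_{k})=o(\delta_{k})$, then a subsequence of $(\mu_{k})$ has characteristics at scale $\delta_{k}$.
\end{lemma}

\begin{theorem}\label{T:Expansion}
Assume Condition \ref{C:Reg}. Let $\mu_{k}$ be probability measures on $\cT$ and let $\delta_{k}\to0$.
\begin{enumerate}
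\item[(a)] If $(\mu_{k})$ has characteristics $\xi$ at scale $\delta_{k}$, then the bias of every bounded observable $h(\theta)$ is
\begin{equation}\label{Eq:Bias}
\E[h\ell_{\mu_{k}}]-\E h=\delta_{k}\,\E[hg_{\xi}]+o(\delta_{k}),
\end{equation}
and $\liminf_{k}H(\mu_{k})/\delta_{k}^{2}\geq\frac12\|g_{\xi}\|^{2}$.
\item[(b)] If in addition the $\mu_{k}$ are supported in a fixed compact subset of $\cT_{2}$, then
\[
H(\mu_{k})=\tfrac12\delta_{k}^{2}\|g_{\xi}\|^{2}+o(\delta_{k}^{2}).
\]
\item[(c)] Under Condition \ref{C:Id} there is $c>0$ such that $H(\mu)\geq c\,\Delta(\mu)^{2}$ for all probability measures $\mu$ on $\cT$. Moreover, every sequence with $H(\mu_{k})=\cO(\delta_{k}^{2})$ has a subsequence with characteristics at scale $\delta_{k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For bounded $h$, the function $u(t)=\E[h\ell_{t}]$ is a test function by Condition \ref{C:Reg}(ii), (iii) and Scheff\'e's lemma. For this $u$, (\ref{Eq:Char}) is (\ref{Eq:Bias}). This step does not use $\delta_{k}\to0$.

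The inequality $\log x\leq x-1$, with $x=h\ell_{\mu}$, gives
\begin{equation}\label{Eq:Dual}
H(\mu)\geq\E\log h+1-\E[h\ell_{\mu}]
\end{equation}
for every bounded positive $h$ with integrable logarithm. Now let $h$ be bounded with $\E h=0$, and apply (\ref{Eq:Dual}) to $1-\delta_{k}h$. By (\ref{Eq:Bias}),
\[
H(\mu_{k})\geq\delta_{k}^{2}\big(\E[hg_{\xi}]-\tfrac12\E h^{2}+o(1)\big).
\]
Taking for $h$ the centered truncations of $g_{\xi}$ proves the lower bound, also when $\|g_{\xi}\|=\infty$.

(b) Write
\[
g_{k}=\frac{\ell_{\mu_{k}}-1}{\delta_{k}}=\frac{1}{\delta_{k}}\int\chi\,d\mu_{k}\cdot\dot\ell+\int_{t\neq0}\frac{e_{t}}{\rho(t)}\,\frac{\rho(t)\mu_{k}(dt)}{\delta_{k}}.
\]
As $t\neq0$ ranges over the given compact set, the functions $e_{t}/\rho(t)$ form a relatively compact subset of $L^{2}$, by continuity and Condition \ref{C:Reg}(iii). Its closed convex hull is compact. By (\ref{Eq:Size}), the sequence $(g_{k})$ is therefore relatively compact in $L^{2}$. By (\ref{Eq:Bias}) its only limit point is $g_{\xi}$. Hence $g_{k}\to g_{\xi}$ in $L^{2}$.

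Let $\phi(x)=x-\log(1+x)$, so that $H(\mu_{k})=\E\phi(\delta_{k}g_{k})$. Split $\phi(x)=\tilde\phi(x)+\psi(1+x)$, where $\psi(y)=\log^{+}(1/(4y))$. Then $0\leq\tilde\phi(x)\leq Cx^{2}$ on $[-1,\infty)$ and $\tilde\phi(x)\sim x^{2}/2$ at $0$. Since $(g_{k}^{2})$ is uniformly integrable,
\[
\delta_{k}^{-2}\,\E\tilde\phi(\delta_{k}g_{k})\to\tfrac12\|g_{\xi}\|^{2}.
\]
It remains to bound the term with $\psi$. By (\ref{Eq:Size}) and Markov's inequality, a ball $B_{C\sqrt{\delta_{k}}}$ has $\mu_{k}$-measure at least $1/2$ for large $k$. Let $\mu_{k}'$ be $\mu_{k}$ conditioned on this ball, so that $\ell_{\mu_{k}}\geq\ell_{\mu_{k}'}/2$. The function $\psi$ is convex and nonincreasing, and $\psi(y/2)\leq|\log y|^{5}/(\log2)^{4}$. Therefore
\[
\E\psi(\ell_{\mu_{k}})\leq\int\E\psi(\ell_{t}/2)\,\mu_{k}'(dt)=\cO(\delta_{k}^{5/2}).
\]

(c) If the inequality fails, there are $\mu_{k}$ with $\Delta(\mu_{k})>0$ and $H(\mu_{k})=o(\Delta(\mu_{k})^{2})$. Since $\Delta\leq2$, Lemma \ref{L:Compact} applies at scale $\Delta(\mu_{k})$ and gives characteristics $\xi$ along a subsequence. By (\ref{Eq:Size}), $\xi\neq0$. By Pinsker's inequality the left side of (\ref{Eq:Bias}) is $o(\Delta(\mu_{k}))$. Thus $\E[hg_{\xi}]=0$ for all bounded $h$, which contradicts Condition \ref{C:Id}. The last assertion follows from the inequality and Lemma \ref{L:Compact}.
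\end{proof}

We next construct regions with a prescribed score. Call a score \emph{simple} if it has the form
\begin{equation}\label{Eq:Simple}
g=b\cdot\dot\ell+\tfrac12\tr(\Sigma\ddot\ell)+\sum_{j=1}^{J}v_{j}(\ell_{t_{j}}-1)
\end{equation}
with $J\geq0$, $v_{j}>0$ and distinct $t_{j}\in\cT_{2}\setminus\{0\}$. Suppose that $\det\Sigma=1$. For small $\varepsilon>0$ set
\[
\delta=\frac{\varepsilon^{2}}{q+2},\qquad c=b-\Sigma\nabla\log f(0),
\]
and define
\begin{equation}\label{Eq:Region}
D_{\varepsilon}=\big\{t:\ (t-\delta c)^{\top}\Sigma^{-1}(t-\delta c)\leq\varepsilon^{2}\big\}\ \cup\ \bigcup_{j=1}^{J}B(t_{j},r_{j}),
\end{equation}
where $F(B(t_{j},r_{j}))=v_{j}\,\delta\,f(0)|B_{1}|\varepsilon^{q}$. Such radii exist and tend to zero with $\varepsilon$, because $F$ has a density and $t_{j}$ lies in its support.

\begin{proposition}\label{P:Regions}
Assume Condition \ref{C:Reg}. As $\varepsilon\to0$,
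\begin{equation}\label{Eq:RegionExpansion}
p(D_{\varepsilon})\sim f(0)|B_{1}|\varepsilon^{q},\qquad H(D_{\varepsilon})=\frac{\|g\|^{2}}{2(q+2)^{2}}\,\varepsilon^{4}+o(\varepsilon^{4}).
\end{equation}
Moreover, every score $g_{\xi}\in L^{2}$ is an $L^{2}$ limit of simple scores with the same matrix $\Sigma$.
\end{proposition}

\begin{proof}
The ellipsoid in (\ref{Eq:Region}) has volume $|B_{1}|\varepsilon^{q}$, which gives the first relation. The uniform law on it has mean $\delta c$ and covariance $\delta\Sigma$. On the ellipsoid, a test function satisfies
\begin{align*}
(u(t)-u(0))\frac{f(t)}{f(0)}={}&t\cdot\nabla u(0)+\tfrac12t^{\top}\nabla^{2}u(0)t\\
&+(t\cdot\nabla u(0))(t\cdot\nabla\log f(0))+o(\varepsilon^{2}).
\end{align*}
Averaging and adding the contribution of the balls, we get
\[
\frac1\delta\int(u-u(0))\,d\mu_{D_{\varepsilon}}\to b\cdot\nabla u(0)+\tfrac12\tr(\Sigma\nabla^{2}u(0))+\sum_{j}v_{j}(u(t_{j})-u(0)).
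\]
So the accepted laws have characteristics whose score is $g$. For small $\varepsilon$ they are supported in a fixed compact subset of $\cT_{2}$, and Theorem \ref{T:Expansion}(b) gives the second relation.

Now let $g_{\xi}\in L^{2}$. By (\ref{Eq:Remainder}), $\int_{|t|>r_{0}}\ell_{t}\,\nu(dt)\in L^{2}$. Let $\nu_{N}$ be the restriction of $\nu$ to $\{1/N\leq|t|\leq N\}$. By (\ref{Eq:Remainder}) and dominated convergence,
\[
\|g_{\xi}-g_{(b,\Sigma,\nu_{N})}\|\leq C\int\rho\,d(\nu-\nu_{N})+\Big\|\int_{|t|>N}\ell_{t}\,\nu(dt)\Big\|\to0.
\]
Also $\ell_{\nu_{N}}\in L^{2}$, so Condition \ref{C:Reg}(iv) approximates it by sums $\sum v_{j}\ell_{t_{j}}$. Taking expectations shows that $\sum v_{j}\to\nu_{N}(\cT)$. Hence $g_{(b,\Sigma,\nu_{N})}$ is a limit of scores (\ref{Eq:Simple}), with $b$ replaced by $b-\int\chi\,d\nu_{N}$.
\end{proof}

\begin{remark}
The ellipsoids of \cite{Spi} are the case $J=0$, $c=0$ and $\varepsilon^{2}\Sigma=\mathrm{diag}(\varepsilon_{i}^{2})$. In our notation the weights of \cite{Spi} are $w_{i}=f(0)\ddot\ell_{ii}+2\partial_{i}f(0)\dot\ell_{i}$. Thus $\varepsilon^{2}g=\sum_{i}\varepsilon_{i}^{2}w_{i}/(2f(0))$, and (\ref{Eq:RegionExpansion}) gives the leading term of (\ref{Eq:Source}). The remainder in (\ref{Eq:RegionExpansion}) reflects that we assume only two derivatives. If $J=0$ and both $f$ and $t\mapsto\ell_{t}\in L^{\infty}(P)$ are $C^{4}$ near $0$, then expanding at the center of the ellipsoid gives $\ell_{\mu}=1+\delta g+\cO(\delta^{2})$ uniformly in $\theta$, and the remainder is $\cO(\varepsilon^{6})$.
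\end{remark}

\section{The optimal acceptance rate}\label{S:Optimal}

We now solve (\ref{Eq:Problem}). Define
\[
\Gamma=\inf\big\{\|g_{\xi}\|^{2}:\ \xi=(b,\Sigma,\nu),\ \det\Sigma\geq1\big\}.
\]

\begin{theorem}\label{T:Main}
Assume Conditions \ref{C:Reg} and \ref{C:Id}.
\begin{enumerate}
\item[(a)] We have $0<\Gamma<\infty$, and the infimum is attained. All minimizers have the same score and the same matrix $\Sigma_{*}$, and $\det\Sigma_{*}=1$.
\item[(b)] As $\tol\to0$,
\begin{equation}\label{Eq:Rate}
p^{*}(\tol)\sim f(0)|B_{1}|\left(\frac{2(q+2)^{2}\,\tol}{\Gamma}\right)^{q/4}.
\end{equation}
The same holds if the supremum in (\ref{Eq:Problem}) is restricted to regions of the form (\ref{Eq:Region}).
\item[(c)] Suppose that $H(K_{k})\leq\tol_{k}\to0$ and $p(K_{k})\sim p^{*}(\tol_{k})$. Define $\varepsilon_{k}$ by $p(K_{k})=f(0)|B_{1}|\varepsilon_{k}^{q}$, and let $\cE_{k}=\{t^{\top}\Sigma_{*}^{-1}t\leq\varepsilon_{k}^{2}\}$. Then
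\begin{equation}\label{Eq:Rigid}
\int|K_{k}-1_{\cE_{k}}|\,dF=o(p(K_{k})).
\end{equation}
\end{enumerate}
\end{theorem}

The mean number of rejections per accepted sample is $1/p(K)-1$, so (\ref{Eq:Rate}) also gives the smallest possible mean rejection rate. The link between the acceptance probability and the constraint on $\Sigma$ is the next lemma.

\begin{lemma}\label{L:Volume}
Assume Condition \ref{C:Reg}(i). Let $p(K_{k})=f(0)|B_{1}|\varepsilon_{k}^{q}\to0$, and suppose that $\mu_{k}=\mu_{K_{k}}$ has characteristics $(b,\Sigma,\nu)$ at scale $\delta_{k}=\varepsilon_{k}^{2}/(q+2)$. Then $\det\Sigma\geq1$. If $\det\Sigma=1$, then (\ref{Eq:Rigid}) holds with $\cE_{k}=\{t^{\top}\Sigma^{-1}t\leq\varepsilon_{k}^{2}\}$.
\end{lemma}

\begin{proof}
Under $\mu_{k}$, the variable $x=t/\varepsilon_{k}$ has density $K_{k}(\varepsilon_{k}x)f(\varepsilon_{k}x)/(f(0)|B_{1}|)$. These laws are tight, because $\int\rho\,d\mu_{k}=\cO(\varepsilon_{k}^{2})$. Since $K_{k}\leq1$, every limit point has a density $m\leq1/|B_{1}|$.

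Fix $v\in\R^{q}$ and $a>0$, and apply (\ref{Eq:Char}) to $u(t)=\min((v\cdot t)^{2},a)$. By lower semicontinuity,
\[
(q+2)\int(v\cdot x)^{2}m(x)\,dx\leq v^{\top}\Sigma v+\int u\,d\nu.
\]
Letting $a\to0$ gives $(q+2)\int xx^{\top}m\,dx\preceq\Sigma$. In particular $\Sigma$ is invertible. Put $W=(\det\Sigma)^{1/q}\Sigma^{-1}$ and $\cE=\{x^{\top}Wx\leq1\}$. The set $\cE$ has volume $|B_{1}|$, and the average of $x^{\top}Wx$ over it is $q/(q+2)$. Hence
\[
\frac{q}{q+2}\big((\det\Sigma)^{1/q}-1\big)\geq\int\big(x^{\top}Wx-1\big)\Big(m(x)-\frac{1_{\cE}(x)}{|B_{1}|}\Big)dx.
\]
The integrand is nonnegative, so $\det\Sigma\geq1$.

If $\det\Sigma=1$, then every limit point is uniform on $\cE$, and so $\mu_{k}(\cE_{k})\to1$. The left side of (\ref{Eq:Rigid}) equals $F(\cE_{k})+p(K_{k})(1-2\mu_{k}(\cE_{k}))$. Since $F(\cE_{k})\sim p(K_{k})$, this is $o(p(K_{k}))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}]
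Let $K_{k}$ be any rules with $H(K_{k})\to0$, and define $\mu_{k}$, $\varepsilon_{k}$ and $\delta_{k}$ as in Lemma \ref{L:Volume}. By Theorem \ref{T:Expansion}(c), $\mu_{k}(B_{r})\to1$ for every $r>0$. Since $p(K_{k})\mu_{k}(B_{r})\leq F(B_{r})$, it follows that $p(K_{k})\to0$.

Suppose that $H(K_{k})/\delta_{k}^{2}$ has a finite limit along a subsequence. By Theorem \ref{T:Expansion}(a), (c) and Lemma \ref{L:Volume}, a further subsequence has characteristics $\xi$ with
\begin{equation}\label{Eq:Lower}
\det\Sigma\geq1,\qquad\lim_{k}\frac{H(K_{k})}{\delta_{k}^{2}}\geq\frac{\|g_{\xi}\|^{2}}{2}\geq\frac{\Gamma}{2}.
\end{equation}

(a) Finiteness follows by taking $\xi=(0,I,0)$. The map $\xi\mapsto g_{\xi}$ is linear, so by scaling we may restrict the infimum to $\det\Sigma=1$. Proposition \ref{P:Regions} and a diagonal argument give regions with $H(K_{k})\to0$ and $H(K_{k})/\delta_{k}^{2}\to\Gamma/2$. For these regions the triple in (\ref{Eq:Lower}) is a minimizer. It is not zero, so $\Gamma>0$ by Condition \ref{C:Id}.

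By scaling, every minimizer has $\det\Sigma=1$. By concavity of $\log\det$, the midpoint of two minimizers is a minimizer. Strict convexity of $\|\cdot\|^{2}$ shows that their scores agree, and strict concavity of $\log\det$ shows that their matrices agree.

(b) By (\ref{Eq:Lower}), all rules with $H(K_{k})\leq\tol_{k}\to0$ satisfy $\delta_{k}^{2}\leq(2+o(1))\tol_{k}/\Gamma$. This is the upper bound in (\ref{Eq:Rate}). Conversely, fix $a>0$ and choose a simple score with $\det\Sigma=1$ and $\|g\|^{2}<\Gamma+a$. Take $\varepsilon^{4}=2(q+2)^{2}\tol/(\Gamma+a)$. By (\ref{Eq:RegionExpansion}), $H(D_{\varepsilon})\leq\tol$ for small $\tol$, and $p(D_{\varepsilon})\sim f(0)|B_{1}|\varepsilon^{q}$. Now let $a\to0$.

(c) Here $\tol_{k}/\delta_{k}^{2}\to\Gamma/2$ by (b). By (\ref{Eq:Lower}), every subsequence has a further subsequence whose characteristics are a minimizer. Lemma \ref{L:Volume} gives (\ref{Eq:Rigid}) along it, and hence along the whole sequence.
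\end{proof}

The shift and the distant balls in (\ref{Eq:Region}) are invisible in (\ref{Eq:Rigid}), yet both contribute to the leading order term of the relative entropy. To see when the balls are needed, define
\[
\Gamma_{0}=\inf\big\{\|g_{(b,\Sigma,0)}\|^{2}:\ \det\Sigma\geq1\big\}\geq\Gamma.
\]
By Condition \ref{C:Id} and homogeneity, $\|g_{(b,\Sigma,0)}\|\geq c(|b|+\tr\Sigma)$ for some $c>0$, so this infimum is attained. The convexity argument above and Condition \ref{C:Id} show that the minimizer $(b_{0},\Sigma_{0})$ is unique and that $\det\Sigma_{0}=1$. Denote its score by $g_{0}$. Since $b$ is unconstrained, $\E[g_{0}\dot\ell]=0$.

\begin{proposition}\label{P:Convex}
Assume Conditions \ref{C:Reg} and \ref{C:Id}. If the supremum in (\ref{Eq:Problem}) is restricted to convex regions, or to ellipsoids, then (\ref{Eq:Rate}) holds with $\Gamma_{0}$ in place of $\Gamma$. Moreover, $\Gamma_{0}=\Gamma$ if and only if
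\begin{equation}\label{Eq:Criterion}
\int g_{0}\,dP_{t}\geq0\qquad\text{for all }t\in\cT_{2}.
\end{equation}
\end{proposition}

\begin{proof}
Ellipsoids achieve the stated rate by Proposition \ref{P:Regions}. For the converse, let $D_{k}$ be convex regions with $H(D_{k})\to0$, and let $\mu_{k}=\mu_{D_{k}}$. Take any $r$ so small that $f(0)/2\leq f\leq2f(0)$ on $B_{r}$. We know that $\mu_{k}(B_{r/4})\to1$.

Suppose that $k$ is large and $D_{k}\not\subset B_{r}$. Then $D_{k}$ contains a point $x$ with $|x|=r$, and therefore contains $(x+D_{k}\cap B_{r/4})/2$. This set lies in $B_{r}\setminus B_{r/4}$, so $1-\mu_{k}(B_{r/4})\geq2^{-q-2}\mu_{k}(B_{r/4})$, a contradiction. Thus the $D_{k}$ shrink to $\{0\}$, their characteristics have $\nu=0$, and (\ref{Eq:Lower}) holds with $\Gamma_{0}$.

If (\ref{Eq:Criterion}) fails at $t$, then $\|g_{0}+v(\ell_{t}-1)\|<\|g_{0}\|$ for small $v>0$, so $\Gamma<\Gamma_{0}$. Suppose that it holds. Let $g=g'+\sum v_{j}(\ell_{t_{j}}-1)$ be a simple score, with $g'=g_{(b,\Sigma,0)}$ and $\det\Sigma\geq1$. Since $g_{0}$ has least norm in a convex set containing $g'$,
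\[
\E[g_{0}g]\geq\E[g_{0}g']\geq\|g_{0}\|^{2}.
\]
Hence $\|g\|\geq\|g_{0}\|$. By the last assertion of Proposition \ref{P:Regions}, $\Gamma\geq\Gamma_{0}$.
\end{proof}

\section{The case of exponential families}\label{S:Exp}

Let $X_{1},\dots,X_{n}$ be independent with density $\zeta(x)\exp\{\eta\cdot S(x)-A(\eta)\}$, and let $T=n^{-1}\sum_{j}S(X_{j})$. We take the natural parameter $\eta\in\R^{q}$ as the unknown. Then
\[
\ell_{t}(\eta)=\frac{e^{n\eta\cdot t}}{M(t)},\qquad M(t)=\E\,e^{n\eta\cdot t}.
\]
The prior need not be conjugate.

\begin{condition}\label{C:Exp}
The prior has a Lebesgue density $f_{\Theta}$ on $\R^{q}$. The density $f$ is positive and differentiable at $0$, the support $\cT$ is convex, and $M$ is finite on a neighborhood of $\cT$.
\end{condition}

\begin{lemma}\label{L:Exp}
Condition \ref{C:Exp} implies Conditions \ref{C:Reg} and \ref{C:Id}, with
\[
\dot\ell=n(\eta-\E\eta),\qquad\ddot\ell=\dot\ell\dot\ell^{\top}-\E[\dot\ell\dot\ell^{\top}].
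\]
\end{lemma}

The proof is in the appendix. It follows that $g_{0}$ is a convex quadratic polynomial in $\eta$, orthogonal to all affine functions, and that
\begin{equation}\label{Eq:Gamma0}
\Gamma_{0}=\frac{n^{4}}{4}\min\big\{\Var(\eta^{\top}\Sigma\eta+a\cdot\eta):\ a\in\R^{q},\ \Sigma\succeq0,\ \det\Sigma\geq1\big\}.
\end{equation}
We begin with one parameter.

\begin{corollary}\label{C:OneDim}
Assume Condition \ref{C:Exp} with $q=1$, and let $m_{j}$ be the $j$th central moment of $\eta$ under $P$. Then intervals are asymptotically optimal, and
\[
\Gamma=\Gamma_{0}=\frac{n^{4}}{4}\Big(m_{4}-m_{2}^{2}-\frac{m_{3}^{2}}{m_{2}}\Big).
\]
\end{corollary}

\begin{proof}
The value of $\Gamma_{0}$ follows from (\ref{Eq:Gamma0}). The polynomial $g_{0}$ has a positive leading coefficient and mean zero, so it has two distinct real roots. Let $l$ be the affine function that agrees with $\ell_{t}$ at these roots. Since $\ell_{t}$ is convex in $\eta$, we have $g_{0}(\ell_{t}-l)\geq0$ everywhere. Since $\E[g_{0}l]=0$, (\ref{Eq:Criterion}) holds.
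\end{proof}

\subsection{Large samples in any dimension}
We now keep $\tau^{*}$ and the prior fixed and let $n\to\infty$. We add a subscript $n$ where it is helpful.

\begin{condition}\label{C:LargeN}
Condition \ref{C:Exp} holds for all large $n$. We have $\tau^{*}=\nabla A(\hat\eta)$ for an interior point $\hat\eta$ of the natural parameter space, and $V=\nabla^{2}A(\hat\eta)$ is positive definite. The prior density is continuous and positive at $\hat\eta$. For some $n$, the statistic $T$ has a bounded density under $\hat\eta$.
\end{condition}

Let $\varphi$ be the standard normal density on $\R^{q}$. For $r>0$ define
\[
\Lambda_{r}(z)=\frac{1}{|B_{r}|}\int_{B_{r}}e^{s\cdot z-|s|^{2}/2}\,ds,\qquad\cH(r)=-\int\varphi\log\Lambda_{r}\,dz.
\]
Thus $\cH(r)$ is the relative entropy of the standard normal law with respect to its convolution with the uniform law on $B_{r}$. Convolutions of this kind are known to be the limits of ABC posteriors with widths of order $n^{-1/2}$ \cite[Theorem 2]{FMRR}. The next theorem shows that no acceptance rule does better.

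\begin{theorem}\label{T:LargeN}
Assume Condition \ref{C:LargeN}.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ we have $\Gamma=\Gamma_{0}$. As $n\to\infty$,
\[
\Gamma\sim\frac q2\,n^{2}(\det V)^{-2/q},\qquad\Sigma_{*}\to(\det V)^{-1/q}\,V.
\]
\item[(b)] The function $\cH$ is an increasing bijection of $(0,\infty)$, and $\cH(r)\sim qr^{4}/(4(q+2)^{2})$ as $r\to0$. For every $\tol_{0}<\infty$, as $n\to\infty$,
\[
p_{n}^{*}(\tol)=(1+o(1))\,\frac{|B_{1}|\,f_{\Theta}(\hat\eta)}{\sqrt{\det V}}\left(\frac{\cH^{-1}(\tol)}{\sqrt n}\right)^{q}
\]
uniformly in $0<\tol\leq\tol_{0}$. This rate is achieved by ellipsoids of the form $\{n(t-c)^{\top}V^{-1}(t-c)\leq r^{2}\}$.
\end{enumerate}
\end{theorem}

For the proof we use the variables
\[
z=\sqrt n\,V^{1/2}(\eta-\hat\eta),\qquad s=\sqrt n\,V^{-1/2}t,
\]
in which $\ell_{t}=e^{s\cdot z}/\E e^{s\cdot z}$. Let $\varphi_{n}$ be the density of $z$ under $P$. For a function $h$ of $z$, write $U_{n}h(s)=\E[h\,e^{s\cdot z}]/\E e^{s\cdot z}$ for its posterior mean at $s$. The following approximations are proved in the appendix.

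\begin{lemma}\label{L:Gauss}
Under Condition \ref{C:LargeN}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\int e^{R|z|}|\varphi_{n}-\varphi|\,dz\to0$ for every $R>0$.
\item[(ii)] $f_{n}(V^{1/2}s/\sqrt n)\to f_{\Theta}(\hat\eta)/\det V$ locally uniformly in $s$.
\item[(iii)] If $h$ has polynomial growth, then $U_{n}h\to h*\varphi$ in $C^{2}$ on compact sets. If $h$ is continuous and vanishes at infinity, then $U_{n}h\to h*\varphi$ uniformly over the whole support of $s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:LargeN}]
(a) Put $W=(\det V)^{1/q}V^{-1/2}\Sigma V^{-1/2}$, so that $\det W=\det\Sigma$. After minimizing over $b$, the score $g_{(b,\Sigma,0)}$ equals $\frac n2(\det V)^{-1/q}Q$, where $Q$ is $z^{\top}Wz$ minus its projection on the affine functions. By Lemma \ref{L:Gauss}(i), the quadratic forms $W\mapsto\|Q\|^{2}$ converge to $2\tr W^{2}$. This form is positive definite. Its minimum over $\{W\succeq0,\ \det W\geq1\}$ is $2q$, attained only at $W=I$. This gives the stated limits for $\Gamma_{0}$ and $\Sigma_{0}$. It also shows that the coefficients of the optimal polynomial $Q_{n}$ converge to those of $|z|^{2}-q$.

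It remains to check (\ref{Eq:Criterion}), that is, $U_{n}Q_{n}\geq0$. Let $R=\sqrt q+2$. The function $U_{n}Q_{n}$ and its gradient vanish at $0$, and $U_{n}Q_{n}\to|s|^{2}$ in $C^{2}(B_{R})$. So $U_{n}Q_{n}\geq0$ on $B_{R}$ for large $n$.

For $|s|>R$, let $\omega=s/|s|$ and let $\bar z(s)$ be the posterior mean of $z$ at $s$. Convexity of $\log\E e^{s\cdot z}$ and Lemma \ref{L:Gauss}(iii) give
\[
\omega\cdot\bar z(s)\geq\omega\cdot\bar z(R\omega)\geq\sqrt q+1
\]
for large $n$, uniformly in $s$. For large $n$ the polynomial $Q_{n}$ is positive on $\{|z|\geq\sqrt q+1\}$. By Jensen's inequality, $U_{n}Q_{n}(s)\geq Q_{n}(\bar z(s))>0$.

(b) Let $N_{n}=|B_{1}|f_{\Theta}(\hat\eta)(\det V)^{-1/2}n^{-q/2}$. Take any positive sequence $r_{n}\to r\in[0,\infty)$. We show that suitable ellipsoids have $p\sim N_{n}r_{n}^{q}$ and $H\sim\cH(r_{n})$, and that
\begin{equation}\label{Eq:ClaimLower}
p(K_{n})\geq N_{n}r_{n}^{q}\quad\Longrightarrow\quad\liminf_{n}H(K_{n})/\cH(r_{n})\geq1.
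\end{equation}
We use the following case of Anderson's inequality \cite{Anderson}: if $h\geq0$ is bounded, radial and nonincreasing in $|z|$, then so is $h*\varphi$.

\emph{Step 1: ellipsoids.} Let $\bar s(c)$ be the mean of $s$ conditioned on $s\in B(c,r_{n})$. The map $c\mapsto c-\bar s(c)$ is continuous from $B_{r_{n}}$ to itself, and by Lemma \ref{L:Gauss}(ii) it is $o(r_{n})$ uniformly. Brouwer's theorem gives $c_{n}=o(r_{n})$ with $\bar s(c_{n})=0$. Accept when $s\in B(c_{n},r_{n})$, and let $\mu_{n}$ be the accepted law. Then $p\sim N_{n}r_{n}^{q}$, and the density of $\mu_{n}$ is $1+o(1)$ times the uniform density.

If $r>0$, then $\ell_{\mu_{n}}\to\Lambda_{r}$ pointwise and $|\log\ell_{\mu_{n}}|\leq C(1+|z|)$. So $H(\mu_{n})\to\cH(r)$ by Lemma \ref{L:Gauss}(i).

If $r=0$, expand $e^{s\cdot z}/\E e^{s\cdot z}$ to second order in $s$. The linear term integrates to zero, and uniformly in $z$,
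\[
\ell_{\mu_{n}}=1+\frac{r_{n}^{2}}{2(q+2)}\big(|z|^{2}-q\big)+o(r_{n}^{2})e^{|z|},\qquad\frac{1}{\ell_{\mu_{n}}}\leq Ce^{|z|}.
\]
Since $|\phi(x)-x^{2}/2|\leq|x|^{3}\max(1,(1+x)^{-1})$, we obtain $H(\mu_{n})\sim qr_{n}^{4}/(4(q+2)^{2})$. The same computation with $\varphi$ and $\Lambda_{r_{n}}$ gives the stated behavior of $\cH$ at zero.

\emph{Step 2: the function $\cH$.} It is continuous, and it tends to infinity because $\Lambda_{r}(z)\leq Cr^{-q}e^{|z|^{2}/2}$. For $r>0$, the function $\Lambda_{r}$ is radial and convex and tends to infinity. So $h=1/\Lambda_{r}$ is radial and nonincreasing and vanishes at infinity. The average of $h*\varphi$ over $B_{r}$ is $\int h\Lambda_{r}\varphi\,dz=1$. For $r'>r$ its average over $B_{r'}$ is therefore at most $1$. As in (\ref{Eq:Dual}),
\[
\cH(r')>\int\varphi\log h\,dz+1-\int h\Lambda_{r'}\varphi\,dz\geq\cH(r),
\]
where the first inequality is strict because $\Lambda_{r'}\neq\Lambda_{r}$.

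\emph{Step 3: proof of (\ref{Eq:ClaimLower}) for $r>0$.} Now let $\mu_{n}$ be the law of $s$ accepted by $K_{n}$. By Lemma \ref{L:Gauss}(ii), there are $r_{n}'\sim r_{n}$ such that the density of $\mu_{n}$ is at most $1/|B_{r_{n}'}|$ on $B_{r_{n}'}$. As in Lemma \ref{L:Volume}, every bounded, radial and nonincreasing function $v$ then satisfies
\begin{equation}\label{Eq:Bathtub}
\int v\,d\mu_{n}\leq\frac{1}{|B_{r_{n}'}|}\int_{B_{r_{n}'}}v\,ds.
\end{equation}
Take $h=1/\Lambda_{r}$. By Lemma \ref{L:Gauss}(iii), (\ref{Eq:Bathtub}) and Step 2,
\[
\E[h\ell_{\mu_{n}}]=\int h*\varphi\,d\mu_{n}+o(1)\leq1+o(1).
\]
Also $\E\log h\to\cH(r)$ by Lemma \ref{L:Gauss}(i). Now (\ref{Eq:Dual}) gives (\ref{Eq:ClaimLower}).

\emph{Step 4: proof of (\ref{Eq:ClaimLower}) for $r=0$.} Inequality (\ref{Eq:Bathtub}) still holds. Fix a large $L$, and let $h=(L-|z|^{2})^{+}$ and $v=h*\varphi$. Write $\nabla^{2}v(0)=-a_{L}I$, and let $\sigma_{L}^{2}$ be the variance of $h$ under $\varphi$. As $L\to\infty$,
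\[
a_{L}=\int\min(|z|^{2},L)(z_{1}^{2}-1)\varphi\,dz\to2,\qquad\sigma_{L}^{2}\to2q.
\]
As $n\to\infty$, $\Cov(h,z)\to0$ and $\Cov(zh,z)$ tends to a positive multiple of $I$. So there are vectors $\gamma_{n}\to0$ such that $h_{n}=(1+\gamma_{n}\cdot z)h$ is uncorrelated with $z$. The function $u_{n}=U_{n}h_{n}$ then has $\nabla u_{n}(0)=0$. By Lemma \ref{L:Gauss}(iii) it converges to $v$ uniformly, and in $C^{2}$ on compact sets.

Fix $0<a<a'<a_{L}$, and choose $s_{0}>0$ with $\nabla^{2}v\preceq-a'I$ on $B_{s_{0}}$. For large $n$ and all $s$,
\[
u_{n}(0)-u_{n}(s)\geq\frac a2\min(|s|^{2},s_{0}^{2}).
\]
Inside $B_{s_{0}}$ this is Taylor's formula. Outside, it follows from uniform convergence and $v(0)-v(s)\geq a's_{0}^{2}/2$. By (\ref{Eq:Bathtub}), applied to $-\min(|s|^{2},s_{0}^{2})$,
\[
\E h_{n}-\E[h_{n}\ell_{\mu_{n}}]\geq(d-o(1))r_{n}^{2},\qquad d=\frac{aq}{2(q+2)}.
\]
Apply (\ref{Eq:Dual}) to $1+d\,\sigma_{L}^{-2}r_{n}^{2}(h_{n}-\E h_{n})$. This gives $\liminf H(K_{n})/r_{n}^{4}\geq d^{2}/(2\sigma_{L}^{2})$. As $a\to a_{L}$ and then $L\to\infty$, the right side tends to $q/(4(q+2)^{2})$. This proves (\ref{Eq:ClaimLower}).

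\emph{Step 5: conclusion.} Let $\tol_{n}\in(0,\tol_{0}]$ and $r_{n}=\cH^{-1}(\tol_{n})$. Passing to a subsequence, we may assume that $r_{n}$ converges. For $0<a<1$, the ratio $\cH((1+a)r_{n})/\tol_{n}$ has a limit greater than $1$, and $\cH((1-a)r_{n})/\tol_{n}$ has a limit smaller than $1$. By Step 1 and (\ref{Eq:ClaimLower}), all limit points of $p_{n}^{*}(\tol_{n})/(N_{n}r_{n}^{q})$ lie in $[(1-a)^{q},(1+a)^{q}]$. Since $a$ and $(\tol_{n})$ were arbitrary, the theorem follows.
\end{proof}

\section{Examples}\label{S:Examples}

The first two examples are those of \cite[Section 6]{Spi}. In both we find the optimum over all rules for each sample size. The third shows that (\ref{Eq:Criterion}) can fail.

We use one fact about a gamma variable $G$ with shape $a$ and rate $1$. The Laguerre polynomial
\[
L_{a}(G)=G^{2}-2(a+1)G+a(a+1)=(G-a)^{2}-2(G-a)-a
\]
is orthogonal to $1$ and $G$, and its second moment is $2a(a+1)$.

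\subsection{Exponential data with unknown rate}
Let the data be exponential with rate $\theta$, let the prior be gamma with shape $\alpha$ and rate $\beta$, and let $T=\bar X$. The posterior is gamma with parameters $\alpha_{n}=\alpha+n$ and $\beta_{n}=\beta+n\tau^{*}$, and $f_{T}(\tau)\propto\tau^{n-1}(\beta+n\tau)^{-\alpha_{n}}$. Condition \ref{C:Exp} holds for $\tau^{*}>0$, with $\eta=-\theta$.

Put $G=\beta_{n}\theta$. Then $\dot\ell=-n(G-\alpha_{n})/\beta_{n}$ and $g_{0}=n^{2}L_{\alpha_{n}}(G)/(2\beta_{n}^{2})$, so $b_{0}=n/\beta_{n}$. By Corollary \ref{C:OneDim},
\[
\Gamma=\frac{n^{4}\alpha_{n}(\alpha_{n}+1)}{2\beta_{n}^{4}}.
\]
The optimal rate is achieved by the intervals with half-width $\varepsilon$ and center $\tau^{*}+c\,\varepsilon^{2}/3$, where
\[
c=\frac{n(\alpha_{n}+1)}{\beta_{n}}-\frac{n-1}{\tau^{*}}.
\]
The centered interval has score $g_{0}-c\dot\ell$, whose squared norm is $\Gamma+c^{2}n^{2}\alpha_{n}/\beta_{n}^{2}$. It is therefore suboptimal unless $c=0$.

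\subsection{Normal data with unknown mean and variance}
Let $n\geq2$, and let the data be normal with mean $m$ and precision $\lambda$. Under the prior, $\lambda$ is gamma with parameters $\alpha,\beta$, and $m$ given $\lambda$ is $N(m_{0},(\kappa\lambda)^{-1})$. The posterior has the same form, with $\kappa_{n}=\kappa+n$, $\alpha_{n}=\alpha+n/2$ and
\[
m_{n}=\frac{\kappa m_{0}+n\bar X}{\kappa_{n}},\qquad\beta_{n}=\beta+\frac12\sum_{j}(X_{j}-\bar X)^{2}+\frac{\kappa n}{2\kappa_{n}}(\bar X-m_{0})^{2}.
\]
Fix $m_{n}$ and $\beta_{n}$ at their observed values, and use $S(x)=(x,(x-m_{n})^{2})$. The resulting statistic is a volume preserving affine image of $(\bar X,\overline{X^{2}})$. Its support is the convex set $\{\tau_{2}\geq(\tau_{1}-m_{n})^{2}\}$, and
\[
f_{T}(\tau)\propto\big(\tau_{2}-(\tau_{1}-m_{n})^{2}\big)^{(n-3)/2}\,\beta'(\tau)^{-\alpha_{n}},
\]
where $\beta'(\tau)\geq\beta$ is the rate parameter of the posterior at $\tau$. Condition \ref{C:Exp} holds whenever the observed sample variance is positive.

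\begin{corollary}
In this example ellipses are asymptotically optimal for every $n\geq2$, and
\[
\Gamma=\frac{n^{4}\alpha_{n}(\alpha_{n}+1)}{4\kappa_{n}\beta_{n}^{3}}.
\]
They are given by (\ref{Eq:Region}) with $J=0$ and
\[
\Sigma_{*}=\mathrm{diag}\Big(\frac12\sqrt{\frac{\kappa_{n}}{\beta_{n}}},\ 2\sqrt{\frac{\beta_{n}}{\kappa_{n}}}\Big),\qquad b_{0}=\Big(0,\ \frac{3n}{2\sqrt{\kappa_{n}\beta_{n}}}\Big).
\]
\end{corollary}

\begin{proof}
Under $P$, the variables $G=\beta_{n}\lambda$ and $Z=\sqrt{\kappa_{n}\lambda}\,(m-m_{n})$ are independent, and $Z$ is standard normal. The natural parameters are
\[
\eta_{1}=\lambda(m-m_{n})=\frac{\sqrt G\,Z}{\sqrt{\kappa_{n}\beta_{n}}},\qquad\eta_{2}=-\frac{\lambda}{2}=-\frac{G}{2\beta_{n}}.
\]
Let $Q_{1}=G(Z^{2}-1)$ and $Q_{2}=L_{\alpha_{n}}(G)$. These are orthogonal to each other and to the affine functions of $\eta$, and each has squared norm $2\alpha_{n}(\alpha_{n}+1)$. After minimizing over $b$, the score $g_{(b,\Sigma,0)}$ is
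\[
\frac{n^{2}}{2}\Big(\frac{\Sigma_{11}}{\kappa_{n}\beta_{n}}Q_{1}+\frac{\Sigma_{22}}{4\beta_{n}^{2}}Q_{2}\Big)+\Sigma_{12}Q_{3},
\]
where $Q_{3}$ is odd in $Z$ and hence orthogonal to $Q_{1}$ and $Q_{2}$. Since $\Sigma_{11}\Sigma_{22}\geq1+\Sigma_{12}^{2}$, the norm is smallest when $\Sigma_{12}=0$, $\Sigma_{11}\Sigma_{22}=1$, and $Q_{1}$ and $Q_{2}$ have equal coefficients. This gives the stated matrix and
\[
g_{0}=\frac{n^{2}}{4\kappa_{n}^{1/2}\beta_{n}^{3/2}}(Q_{1}+Q_{2}).
\]
Its squared norm is the stated constant. The vector $b_{0}$ is read off from $Q_{1}+Q_{2}=GZ^{2}+(G-\alpha_{n})^{2}-3(G-\alpha_{n})-2\alpha_{n}$.

Any posterior $P_{t}$ is normal-gamma with the same $\kappa_{n},\alpha_{n}$ and with some $m',\beta'$ in place of $m_{n},\beta_{n}$. Hence
\[
\int(Q_{1}+Q_{2})\,dP_{t}=\alpha_{n}(\alpha_{n}+1)\,\frac{\kappa_{n}\beta_{n}(m'-m_{n})^{2}+(\beta'-\beta_{n})^{2}}{\beta'^{2}}\geq0.
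\]
So (\ref{Eq:Criterion}) holds and $\Gamma=\Gamma_{0}$.
\end{proof}

\begin{remark}
In both examples the relative entropy has order $n^{2}\varepsilon^{4}$, whereas Section 6 of the arXiv text of \cite{Spi} reports $n^{3}\varepsilon^{4}$. This difference is not a gain from optimization. In the exponential example the covariance term there should have coefficient $4$ instead of $2$, and then the terms of order $n^{3}$ cancel. In the normal example the carrier density of the statistic is treated there as a constant, but it is proportional to the sample variance raised to the power $(n-3)/2$.
\end{remark}

\subsection{A model in which convex regions are far from optimal}
Let $q=2$, $n=1$ and $\tau^{*}=0$, and let $T$ given $\eta$ be $N(\eta,I)$. Let $\mathcal{P}$ consist of the eight points $(\pm1,0)$, $(0,\pm1)$ and $(\pm\frac34,\pm\frac34)$. For $0<\sigma<1$ take
\[
f_{\Theta}(\eta)\propto e^{|\eta|^{2}/2}\sum_{x\in\mathcal{P}}e^{-|\eta-x|^{2}/(2\sigma^{2})},
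\]
which is a mixture of eight normal densities. The posterior is the law of $Y+\sigma Z$, where $Y$ is uniform on $\mathcal{P}$ and $Z$ is an independent standard normal vector. Condition \ref{C:Exp} holds, and $\cT_{2}=\R^{2}$.

\begin{proposition}
There is $c>0$ such that $(\Gamma_{0}/\Gamma)^{1/2}\geq c/\sigma$ for all $0<\sigma<1$. Thus, in the limit $\tol\to0$, the optimal acceptance probability is at least $c/\sigma$ times that of the best convex region. This gain is achieved by a disc at the origin together with four discs at $(\pm4,0)$ and $(0,\pm4)$.
\end{proposition}

\begin{proof}
The posterior is invariant under the symmetries of the square. By uniqueness, $b_{0}=0$ and $\Sigma_{0}=I$. Since $|Y|^{2}$ takes the values $1$ and $9/8$ with equal probability, conditioning on $Y$ gives
\[
\Gamma_{0}=\tfrac14\Var|\eta|^{2}\geq\tfrac14\Var|Y|^{2}=2^{-10}.
\]
Now let
\[
\Psi(\eta)=\tfrac12|\eta|^{2}+v(\cosh4\eta_{1}+\cosh4\eta_{2}),\qquad v=\frac{1}{16(\cosh4+1-2\cosh3)}>0.
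\]
The value of $v$ makes $\Psi$ constant on $\mathcal{P}$. By the mean value theorem, $\Var\Psi(\eta)\leq C\sigma^{2}$. On the other hand, $\Psi-\E\Psi$ is the simple score (\ref{Eq:Simple}) with $b=0$, $\Sigma=I$, the four stated points $t_{j}$, and $v_{j}=vM(t_{j})/2$. Hence $\Gamma\leq C\sigma^{2}$. The remaining claims follow from Theorem \ref{T:Main} and Propositions \ref{P:Regions} and \ref{P:Convex}.
\end{proof}

The central disc gives too much weight to the four diagonal modes of the posterior. The distant discs mainly produce samples from the other four modes, and so they restore the balance.

\section{Conclusions}\label{S:Conclusions}

We have found the sharp asymptotic relation between relative entropy and acceptance probability in rejection ABC, over all acceptance rules. The bulk of an optimal rule is always an ellipsoid of a uniquely determined shape. The optimal constant also depends on a shift of order $\varepsilon^{2}$ and, when (\ref{Eq:Criterion}) fails, on a fraction of order $\varepsilon^{2}$ of acceptances away from the observation. In exponential families with enough data the distant acceptances are not needed, and the optimal shape approaches that given by the covariance of the statistic.

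Like the weights in (\ref{Eq:Source}), the optimal region depends on the posterior. It is a benchmark, and we have not studied its estimation from a pilot run. Our results also leave out post-processing of the accepted samples and models in which Condition \ref{C:Id} fails.

\appendix
\section{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{L:Compact}]
We first show that no mass escapes to infinity at scale $\delta_{k}$. This is clear if $\cT$ is bounded. Otherwise, for $R\geq1$ let
\[
A_{R}=\big\{\theta:\ \sup\nolimits_{t\in\cT,\,|t|\geq R}\ell_{t}(\theta)>1/4\big\}.
\]
By Condition \ref{C:Reg}(ii), $P(A_{R})\to0$ as $R\to\infty$. For $|t|\geq R$ we have $P_{t}(A_{R})\geq3/4$. So (\ref{Eq:Remainder}) and the Cauchy--Schwarz inequality give, for every probability measure $\mu$,
\[
\E[(\ell_{\mu}-1)1_{A_{R}}]\geq\tfrac34\,\mu(|t|\geq R)-C\,P(A_{R})^{1/2}\Delta(\mu).
\]
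The inequality $-\log x\geq2(1-\sqrt x)$ gives $\|\sqrt{\ell_{\mu}}-1\|^{2}\leq H(\mu)$. Writing $\ell_{\mu}-1=2(\sqrt{\ell_{\mu}}-1)+(\sqrt{\ell_{\mu}}-1)^{2}$, we get
\[
\E[(\ell_{\mu}-1)1_{A_{R}}]\leq2\,P(A_{R})^{1/2}H(\mu)^{1/2}+H(\mu).
\]
Together with the hypotheses, these bounds yield
\begin{equation}\label{Eq:Tight}
\lim_{R\to\infty}\limsup_{k}\ \delta_{k}^{-1}\mu_{k}(|t|\geq R)=0.
\end{equation}

Let $\mathcal{X}=\{(t,\omega):\ t\in\cT,\ |\omega|=1,\ t=|t|\omega\}$, a closed set. Let $\gamma_{k}$ be the image of $\delta_{k}^{-1}\rho\,\mu_{k}$ under $t\mapsto(t,t/|t|)$. These measures have bounded mass, and they are tight by (\ref{Eq:Tight}). Along a subsequence, $\gamma_{k}\to\gamma$ weakly on $\mathcal{X}$ and $\delta_{k}^{-1}\int\chi\,d\mu_{k}\to b$. Set $\Sigma=\int_{\{t=0\}}\omega\omega^{\top}d\gamma$, and let $\nu$ be $1/\rho$ times the $t$-marginal of $\gamma$ on $\{t\neq0\}$.

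For a test function $u$, the ratio $(u-u(0)-\chi\cdot\nabla u(0))/\rho$ extends to a bounded continuous function on $\mathcal{X}$, with value $\frac12\omega^{\top}\nabla^{2}u(0)\omega$ at $(0,\omega)$. Integrating it against $\gamma_{k}$ and passing to the limit gives (\ref{Eq:Char}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Exp}]
Part (i) of Condition \ref{C:Reg} is assumed. Part (iii) and the formulas for $\dot\ell$ and $\ddot\ell$ follow by Taylor expansion, since $M$ is finite near $0$.

For (ii), note that $M$ is continuous on $\cT$. The boundary of a convex set is Lebesgue null, so $P$-almost every $\eta$ is interior to the convex hull of the support of $P$. Such an $\eta$ is interior to the convex hull of finitely many support points. Hence there is $c>0$ with $P\{\eta':\omega\cdot(\eta'-\eta)>c\}\geq c$ for all unit vectors $\omega$. It follows that
\[
1/\ell_{t}(\eta)=\int e^{n(\eta'-\eta)\cdot t}P(d\eta')\geq ce^{cn|t|}.
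\]

For (iv), let $\mathcal{M}=\{M<\infty\}$, a convex set with $0$ in its interior. We have $\E[\ell_{t}\ell_{t'}]=M(t+t')/(M(t)M(t'))$. So $t\in\cT_{2}$ whenever $t\in\cT$ and $2t$ is interior to $\mathcal{M}$. If $\ell_{\nu}\in L^{2}$, then $t+t'\in\mathcal{M}$ for $\nu\otimes\nu$-almost all $(t,t')$. Hence $2t$ lies in the closure of $\mathcal{M}$ for every $t$ in the support of $\nu$.

For $0<a<1$, convexity of $\mathcal{M}$ and $\cT$ now shows that $a\operatorname{supp}\nu$ is a compact subset of $\cT_{2}$. Thus $\int\ell_{at}\,\nu(dt)$ is an $L^{2}$ limit of Riemann sums of the required form. Finally, $\ell_{at}\leq C(1+\ell_{t})$ on the support of $\nu$, with $C$ independent of $a$. By dominated convergence, $\int\ell_{at}\,\nu(dt)\to\ell_{\nu}$ in $L^{2}$ as $a\to1$.

To verify Condition \ref{C:Id}, suppose that $g_{\xi}=0$. By Fubini's theorem, there is a set of positive Lebesgue measure on which the integral in (\ref{Eq:Score}) converges absolutely and $g_{\xi}$ vanishes. For every small $v\in\R^{q}$ this set contains three points $\eta-v,\eta,\eta+v$, by continuity of translations in $L^{1}(\R^{q})$. The second difference of $g_{\xi}$ at these points is
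\[
0=n^{2}v^{\top}\Sigma v+2\int\big(\cosh(nv\cdot t)-1\big)\ell_{t}(\eta)\,\nu(dt).
\]
Both terms are nonnegative and $v$ is arbitrary, so $\Sigma=0$ and $\nu=0$. Then $b\cdot(\eta-\E\eta)=0$ almost surely, and so $b=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Gauss}]
(i) Let $\tilde A(x)=A(\hat\eta+x)-A(\hat\eta)-\tau^{*}\cdot x$. By convexity there are $c,x_{0}>0$ such that $\tilde A(x)\geq c|x|^{2}$ for $|x|\leq x_{0}$ and $\tilde A(x)\geq cx_{0}|x|$ otherwise. We may also assume that $f_{\Theta}$ is bounded on $B(\hat\eta,x_{0})$.

With $x=V^{-1/2}z/\sqrt n$, the density $\varphi_{n}(z)$ is proportional to $f_{\Theta}(\hat\eta+x)e^{-n\tilde A(x)}$. This function converges pointwise to $f_{\Theta}(\hat\eta)e^{-|z|^{2}/2}$, and on $\{|x|\leq x_{0}\}$ it is bounded by $Ce^{-c'|z|^{2}}$. Its integral against $e^{R|z|}dz$ over $\{|x|>x_{0}\}$ is at most
\[
Cn^{q/2}\sup_{|x|>x_{0}}e^{(CR\sqrt n-cx_{0}n)|x|}\to0.
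\]
Dominated convergence proves (i).

(ii) Let $\tilde\varphi_{n}$ be the density of $s=\sqrt n\,V^{-1/2}(T-\tau^{*})$ under the parameter $\hat\eta$. The local limit theorem \cite[Theorem 19.1]{BR} states that if a standardized sum of independent, identically distributed vectors has a bounded density for some $n$, then the densities converge uniformly to $\varphi$. So $\tilde\varphi_{n}\to\varphi$ uniformly. Exponential tilting gives
\[
f_{n}\big(V^{1/2}s/\sqrt n\big)=\frac{\tilde\varphi_{n}(s)}{\det V}\int f_{\Theta}(\hat\eta+x)\,e^{s\cdot z-n\tilde A(x)}\,dz.
\]
By the proof of (i), the integral converges to $f_{\Theta}(\hat\eta)/\varphi(s)$ locally uniformly.

(iii) The first claim follows from (i) by differentiating under the integral sign. For the second, let $|s|\geq R$ and $\omega=s/|s|$. By monotonicity of likelihood ratios, the posterior probability of $\{\omega\cdot z\leq L\}$ at $s$ is at most its value at $R\omega$. By (i), the latter converges uniformly in $\omega$ to $\Phi(L-R)$, where $\Phi$ is the standard normal distribution function. Therefore
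\[
\limsup_{n}\sup_{|s|\geq R}|U_{n}h(s)|\leq\sup_{|z|>L}|h(z)|+\Phi(L-R)\sup|h|.
\]
The right side is small if first $L$ and then $R$ is large. Since $h*\varphi$ also vanishes at infinity, the claim follows.
\end{proof}

\end{document}
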